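\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Fo}{\cF_{\mathrm{out}}}
\newcommand{\Fi}{\cF_{\mathrm{in}}}
\newcommand{\Fb}{\cF_{\mathrm{both}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lin}{\textup{\textsc{Lin}}}
\newcommand{\Relu}{\textup{\textsc{Relu}}}
\newcommand{\Read}{\textup{\textsc{Read}}}
\DeclareMathOperator{\ran}{ran}
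\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fr}{frac}
\DeclareMathOperator{\clip}{clip}

\title{The Sample Complexity of Low-Rank Adaptation\\ on Every Pre-Trained ReLU Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known generalization bounds for Low-Rank Adaptation (LoRA) show that about $rWT^2$ samples suffice to tune rank-$r$ adapters on a ReLU network of width $W$ and depth $T$. This is $T$ times the number of trainable parameters. One might expect a well-behaved pre-trained network, or a frozen random factor, to reduce it. We prove that neither does. For \emph{every} pre-trained ReLU network with bounded layers, and with high probability over the frozen factors, the minimax excess risk and the worst-case generalization gap are $\tilde\Theta(\sqrt{rWT^2/N})$. With $p$ bits per trainable weight the rate is $\tilde\Theta(\sqrt{rWT\min\{p,T\}/N})$. The rate is the same whether the output factor, the input factor or neither is frozen. It holds from constant rank and polylogarithmic depth, with updates whose operator norm is only a constant multiple of the bound on the pre-trained weights. At that scale the adapters can neither cancel the pre-trained weights nor make them negligible. We instead run a register machine inside the given network and develop a form of bit extraction that tolerates the remaining interference.
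\end{abstract}

\section{Introduction}

Large models are usually adapted to a new task by training few parameters on a small data set. How small that data set may be is the basic statistical question about fine-tuning. Unlike in classical learning theory, the hypothesis class is built around a network that the user did not choose.

\paragraph{Low-Rank Adaptation}
LoRA \citep{hu} replaces each pre-trained matrix $W^{(t)}$ by $W^{(t)}+B^{(t)}A^{(t)}$, where the output factor $B^{(t)}$ has $r$ columns and the input factor $A^{(t)}$ has $r$ rows. At width $W$ and depth $T$ this leaves $q\asymp rWT$ trainable parameters.

\paragraph{Asymmetry and Frozen Factors}
One of the two factors can be drawn at random and frozen \citep{lorafa,zhu}. For $N$ samples and $p$-bit weights, \citet{zhu} bound the expected generalization gap by $O(\sqrt{qp/N})$. \citet{kratsios}, whose paper is our starting point, remove the quantization and prove a bound for a single draw of the random factors. With width and depth displayed, it reads $\tilde O(\sqrt{qT/N})$.

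\paragraph{Open Theoretical Questions}
\citet{kratsios} also ask for the fundamental limits of the method. Their lower bound concerns the event that the gap exceeds $1/N$, and does not address rank, width or depth. Its idea is to let the adapters erase the pre-trained weights. The step that does so uses $BB^\dagger=\Id$, which requires $r\ge W$. They note that the argument does not cover a frozen input factor, and they suggest that training both factors gives substantially larger covering numbers. Two questions remain.
\begin{equation}\tag{Q1}\label{Q1}
\textit{How many samples does LoRA need on a \textbf{given} pre-trained network?}
\end{equation}
\begin{equation}\tag{Q2}\label{Q2}
\textit{Does the answer depend on which factor is frozen, or on freezing one at all?}
\end{equation}
A single specially designed network would show that the upper bounds cannot be improved in general. It would not answer~\eqref{Q1}, since the network one actually has might be much easier to fine-tune.

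\paragraph{Contributions}
We answer both questions up to logarithmic factors.
\begin{itemize}
\item On every pre-trained network, adapters of constant relative norm shatter $\tilde\Omega(rWT\min\{p,T\})$ points with unit margin (Theorem~\ref{thm:capacity}). With a frozen output factor, or with both factors trained, they shatter $95\%$ of \emph{every} separated data set of that size.
\item Consequently both known upper bounds are tight for each individual network, in rank, width, depth, precision and sample size (Theorem~\ref{thm:lower}). This holds for all learning algorithms and for all three variants of LoRA.
\end{itemize}

\paragraph{Technical Contributions}
The pre-trained weights disturb the signal by a constant fraction at every layer, while the lower bound needs exponentially fine resolution. We first reduce the disturbance to an inverse polynomial, using the independence of each frozen factor from the layers before it. We then store $\Omega(rW)$ numbers in each block of $O(\log W)$ layers, although one side of every adapter is random. Simulating a network of width $r$ would give only $r^2T^2$ in place of $rWT^2$. Finally, we extract many bits from each stored number. The errors here are far larger than the digits being read, and we use only that they have a small Lipschitz constant in the stored numbers.

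\section{Related Works}

\paragraph{Theory of LoRA}
\citet{zeng} show that adapters with two free factors can represent smaller target networks, under non-singularity assumptions and without a norm budget. The closest lower bound is that of \citet{arunan}. It gives the rate $rd/N$ for one $d\times d$ adapter by reduction to trace regression, and involves neither depth nor frozen factors. \citet{magen} show, with designed examples, that non-zero reference weights can increase sample complexity.

\paragraph{Capacity of Deep Networks}
That depth multiplies the VC dimension of fully trainable ReLU networks is due to \citet{bmm} and \citet{bhlm}, by bit extraction. \citet{park} and \citet{vardi} use this method to memorize separated data, and the latter determine the role of bit complexity. We borrow their outline: project to a line, look up a number, and extract a digit. \citet{zhang} obtains sharp approximation rates when the weights are confined to an affine subspace, with the subspace and the frozen weights designed for the purpose. In all these constructions the author chooses every weight. Here the pre-trained weights are arbitrary and the subspace is random.

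Our proofs also adapt standard ideas from other fields: disturbance decoupling \citep{wonham}, invariant cones \citep{katok}, universal hashing \citep{carter}, and nested-interval constructions in the style of \citet{schmidt}.

\section{Main Statistical Guarantees}

\paragraph{Setup}
Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\sigma$ for the ReLU. For $x^{(1)}=x\in\R^d$ with $|x|\le2$, the adapted network is
\begin{equation}\label{eq:net}
\begin{aligned}
x^{(t+1)}&=\sigma\big((W^{(t)}+B^{(t)}A^{(t)})x^{(t)}+b^{(t)}\big)\in\R^W,\qquad 1\le t\le T,\\
f(x)&=(W^{(T+1)}+B^{(T+1)}A^{(T+1)})x^{(T+1)}+b^{(T+1)}\in\R.
\end{aligned}
\end{equation}
The pre-trained weights and biases are fixed. We assume only that $\|W^{(t)}\|\le K$ and $|b^{(t)}|\le K$ for some $K\ge1$.

\paragraph{LoRAs with Random Factors}
The updates must satisfy $\|B^{(t)}A^{(t)}\|\le\rho K$. Trainable entries lie in $2^{-p}\Z\cap[-2^p,2^p]$, and $p=\infty$ means that they are arbitrary reals. We consider three classes:
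\begin{center}
\begin{tabular}{lll}
\toprule
Class & Frozen & Trained\\
\midrule
$\Fo$ \citep{kratsios} & all $B^{(t)}$ & all $A^{(t)}$\\
$\Fi$ \citep{lorafa,zhu} & all $A^{(t)}$ & all $B^{(t)}$\\
$\Fb$ \citep{hu} & neither & both\\
\bottomrule
\end{tabular}
\end{center}
Frozen factors have i.i.d.\ $\mathcal N(0,1/W)$ entries, and we call their draw the \emph{seed}. When $p=\infty$ the variance has no effect on the class.

Labels are $\pm1$ and the loss is $\ell(\hat y,y)=(1-y\clip\hat y)/2$, where $\clip$ truncates to $[-1,1]$. Let $\cR$ be the risk and $\cR^N$ the empirical risk on $N$ i.i.d.\ samples. The generalization gap of a class $\cF$ is $\mathbf G=\sup_{f\in\cF}|\cR(f)-\cR^N(f)|$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\begin{setting}\label{setting}
For a sufficiently large absolute constant $C_\star$,
\[
2\le d\le W,\qquad \rho\ge C_\star,\qquad C_\star\le r\le \frac W{\log W},\qquad C_\star\log^2W\le T\le W,\qquad p\ge C_\star\log(KW).
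\]
The class $\cF$ is one of $\Fo,\Fi,\Fb$. For a sufficiently small absolute constant $c_\star>0$, put
\[
n_\star=\left\lfloor c_\star\,\frac{rWT}{\log W}\,\min\Big\{p,\frac{T}{\log W}\Big\}\right\rfloor .
\]
\end{setting}

\subsection{Upper Bound on the LoRA Generalization Gap}

The following bound is essentially that of \citet{kratsios} and \citet{zhu}. We restate it for our classes.

\begin{proposition}[Upper Bound]\label{prop:upper}
In Setting~\ref{setting}, for every seed and every data distribution, with probability at least $1-e^{-s}$,
\[
\mathbf G\le C\sqrt{\frac{rWT\min\{p,\,T\log(\rho K)\}+s}{N}}.
\]
The excess risk of empirical risk minimization is at most $2\mathbf G$.
\end{proposition}

\subsection{Matching Lower Bounds for Every Pre-Trained Network}

\begin{definition}
A set $\cX\subset\{x:|x|\le2\}$ is \emph{separated} if its points are at least $W^{-10}$ apart and some unit vector $x_\circ$ satisfies $\langle x_\circ,x\rangle=1$ on $\cX$. For the class $\Fi$ we also require $\cX$ to lie in the row space of $A^{(1)}$. A set is \emph{shattered} if, for every labeling $y$ of it by signs, some $f\in\cF$ satisfies $y(x)f(x)\ge1$ at all its points.
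\end{definition}

The condition on $x_\circ$ holds whenever the inputs have a coordinate equal to $1$. The row-space condition is vacuous if $d\le r$. Separated sets of $n_\star\le W^4$ points always exist: take equally spaced points on a suitable unit segment.

\begin{theorem}[Capacity of LoRA on Every Network]\label{thm:capacity}
Fix any pre-trained network in Setting~\ref{setting}. With probability at least $1-1/W$ over the seed, and surely for $\Fb$, every separated set of $n\le n_\star$ points has a shattered subset of at least $0.95n$ points.
\end{theorem}

\begin{theorem}[LoRA Sample Complexity: Lower Bounds]\label{thm:lower}
On the event of Theorem~\ref{thm:capacity}, the following hold for every $N$.
\begin{enumerate}
\item[(a)] For every learning algorithm, whether or not its output $\hat f$ lies in $\cF$, there is a data distribution with
\[
\E\,\cR(\hat f)-\inf_{f\in\cF}\cR(f)\ge c\min\{1,\sqrt{n_\star/N}\}.
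\]
\item[(b)] Let $X$ be uniform on any separated set of $n_\star$ points, and let $Y$ be an independent fair sign. Then $\mathbf G\ge c\min\{1,\sqrt{n_\star/N}\}$ with probability at least $1-e^{-c\min\{N,n_\star\}}$.
\item[(c)] Let $X=(1,X')$, where $|X'|\le1$ and some one-dimensional marginal of $X'$ has density at most $W$. Let $Y$ be an independent fair sign. For $\Fi$, assume $d\le r$. If $N\le n_\star$, then $\mathbf G\ge0.45$ with probability at least $1-1/W$.
\end{enumerate}
\end{theorem}

For constant $\rho$ and $K$, real weights and $N\ge n_\star$, the minimax excess risk therefore lies between
\[
\frac{c}{\log W}\sqrt{\frac{rWT^2}{N}}\qquad\text{and}\qquad C\sqrt{\frac{rWT^2}{N}}.
\]
For $p\le T/\log W$ it is $\sqrt{rWTp/N}$ up to a factor $O(\sqrt{\log W})$.

\begin{remark}[The Hypotheses on Rank and Norm]
Both are optimal up to constants, as the zero network with $K=1$ shows. If $\rho\le1/2$, then $|f|\le2^{-T}$. If $r=1$, then $f$ is a positively homogeneous function of one linear form, so only $O(d)$ points can be shattered at any depth.
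\end{remark}

\begin{remark}[Dependence on the Seed]
For $\Fo$ and $\Fb$, and for $\Fi$ with $d\le r$, the distribution in (b) can be fixed before the network and the seed. For $\Fi$ with $d>r$ it depends on the row space of $A^{(1)}$ and on nothing else.
\end{remark}

\subsection{Implications for LoRA End-Users}

At this update scale, no property of the pre-trained weights can improve a distribution-free guarantee by more than logarithmic factors. The same is true of freezing a factor. Freezing still saves memory, and it may change the approximation error or the behavior of an optimizer.

The parameter count can underestimate the sample complexity by a factor close to the depth. Quantizing the adapters reduces it in proportion to $p$, but only once $p$ falls below roughly $T$. A substantially better guarantee must use something further, such as a smaller norm budget, the training algorithm or the structure of the task.

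\section{Explanation via Proof Strategy for the Lower Bound}\label{sec:strategy}

Fix a small absolute constant $\epsilon>0$. Dividing $x^{(t)}$ by $(K/\epsilon)^{t-1}$ turns~\eqref{eq:net} into
\begin{equation}\label{eq:normal}
x_{t+1}=\sigma(B_tA_tx_t+P_tx_t+\beta_t),\qquad \|P_t\|\le\epsilon,\quad|\beta_t|\le\epsilon^t,
\end{equation}
where the rescaling is absorbed in the trainable factor. Since $\rho$ is large, we may use updates with $\|B_tA_t\|\le C$.

In the hidden layers we use only a small constant fraction of the rank, and call it $r$ again. Let $k\asymp r$ and $m\asymp W$ be powers of two that are small constant fractions of $r$ and $W$. Let $\tau=2^{-h}$, where $h$ is a large multiple of $\log W$. The notation $O^*(\cdot)$ hides a power of $W$ whose exponent is fixed \emph{before} that multiple. Thus $O^*(\tau)$ can be made smaller than any prescribed negative power of $W$.

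\paragraph{Step 1 - A Register Machine Inside the Network}
A \emph{checkpoint} at a hidden layer is a pair $V\in\R^{W\times r}$, $R\in\R^{r\times W}$ of matrices of norm at most $C$ with $RV=\Id$. Every state of that layer can be written uniquely as
\[
x=V(e_1+\tau v)+\tau^3\omega,\qquad R\omega=0.
\]
We call the coordinates of $v\in\R^r$ the \emph{registers} and $\omega$ the \emph{residual}. The large component $Ve_1$ keeps most neurons away from their thresholds.

Register $1$ is never read or written. Register $2$ holds the constant $1$, so that affine maps are linear. Register $3$ and a set $J$ of $k$ further registers are scratch space. There are three instructions. In them $\Lambda_0$ is a fixed power of $W$ supplied by the proof, $\Lambda$ is any fixed power of $W$, and inputs must satisfy $|v|\le\Lambda$.
\begin{itemize}
\item \Lin\ applies a matrix $M=1\oplus M'$ with $\|M\|\le\Lambda$.
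\item \Relu\ applies $\sigma$ to the registers in $J$. Their moduli must be at least $1/\Lambda$.
\item \Read\ has a table $\theta\in[0,1]^{m\times k}$ and a set $Z\subset[m]$ of valid rows. An \emph{address} consists of the constant $1$, a row $i\in Z\cup\{0\}$ and a basis vector $w=e_j\in\R^k$. The corresponding registers must be at distance $s\le\Lambda_0^{-2}$ from an address. The instruction erases the scratch space and overwrites an output register with a number within $\Lambda_0s$ of $\theta_{ij}$, where $\theta_{0j}=0$.
\end{itemize}

Fix a sequence of instruction types. Cut the network into an initial segment and one block per instruction, each of $O(\log W)$ layers. For $\Fo$ and $\Fi$ we construct an event of probability at least $1-1/W$, checkpoints at the cuts, and sets $Z$ with $|Z|\ge0.98m$. They do not depend on the data, the matrices $M$ or the tables. On this event the next two lemmas hold, with $\xi$ a sufficiently small negative power of $W$.

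\begin{lemma}[Emulation]\label{lem:emulate}
Each instruction is carried out by its block, with updates of norm at most $C$, in the following sense. Suppose the input registers are admissible and $|\omega|\le1$.
\begin{enumerate}
\item[(i)] The output registers are correct up to $O^*(\tau)$, and the output residual is $O^*(\tau)$.
\item[(ii)] The activation pattern of the block is constant for \Lin. It depends only on the signs of $v_J$ for \Relu, and only on the address for \Read.
\item[(iii)] A table enters the trainable weights of just one layer, and does so affinely.
\end{enumerate}
This holds with arbitrary vectors of norm at most $\xi$ in place of the $\beta_t$.
\end{lemma}

\paragraph{Step 2 - Loading the Data}
The inputs are high-dimensional and of constant size, so the pre-trained weights act on them nonlinearly. We contract them towards one ray while keeping them distinguishable.

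\begin{lemma}[Loading]\label{lem:load}
There is a fixed power $\Lambda_1$ of $W$, independent of $h$, with the following property. For every separated set $\cX$ of at most $W^4$ points there are keys $\kappa(x)\in[-1,1]$, at least $1/\Lambda_1$ apart, and updates of norm at most $C$ in the initial segment, which do the following. After division by a scalar $a(x)\in[\Lambda_1^{-1},\Lambda_1]$, the state at the first checkpoint has registers $e_2+\kappa(x)e_3+O(\tau)$ and residual $O(\tau)$. All later biases satisfy $|\beta_t|/a(x)\le\xi/2$.
\end{lemma}

\paragraph{Step 3 - Bit Extraction under Interference}
The machine hashes the key to a table cell $c$ and a level $l$. It reads $\theta_c$ and applies $y\mapsto16y\bmod1$ a total of $l$ times. The errors are amplified along with the signal, so the result is not a digit of $\theta_c$. We show that it is nevertheless $16^l(\theta_c+\psi(\theta))\bmod1$, where $\psi$ has a small Lipschitz constant. The function $\psi$ depends on the input and on all the tables. The last lemma shows that this suffices.

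\begin{lemma}[Robust Bit Extraction]\label{lem:bits}
Give each element $x$ of a finite set $\cX$ a coordinate $c(x)\in[q]$, a level $l(x)\in[L]$ and a target $y^x\in\{1/4,3/4\}$. Suppose the pairs $(c(x),l(x))$ are distinct. For $0\le t\le l(x)$ let
\[
\Phi^x_t(\theta)=16^t\big(\theta_{c(x)}+\psi^x_t(\theta)\big),
\]
where $\psi^x_t$ is $10^{-3}$-Lipschitz on $(\R^q,|\cdot|_\infty)$. If $2L|\cX|(40\gamma)^{1/4}<1$, then some $\theta\in[0.4,0.6]^q$ satisfies, for all $x$,
\[
\dist\big(\Phi^x_{l(x)}(\theta),\,y^x+\Z\big)\le0.11,\qquad \dist\big(16\Phi^x_t(\theta),\Z\big)\ge4\gamma\quad(0\le t<l(x)).
\]
\end{lemma}

The second condition keeps the computation away from the jumps of $y\mapsto16y\bmod1$. There is room for about $T/\log W$ tables of $mk$ cells each, and for $L\asymp\min\{p,T/\log W\}$ levels. The product is of order $n_\star$.

\section{Conclusion}

Once updates may exceed the pre-trained weights by a constant factor, the distribution-free sample complexity of LoRA is $\tilde\Theta(rWT\min\{p,T\})$ on every ReLU network in Setting~\ref{setting}, whichever factor is frozen.

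A factor $\log^2W$ remains between the upper and lower bounds on the number of samples, and we have not optimized the constants. The theorems concern what adapters can represent. The networks we construct have activations that grow exponentially with depth, and we do not claim that gradient descent finds them. We have not treated attention, normalization layers or smooth activations.

\appendix

\section{Conventions}

Parameters are chosen in this order:
\begin{enumerate}
\item the absolute constants $c_0,\delta,\alpha$ introduced below, and then $\epsilon$;
\item the powers of $W$ given by $\mu=W^{-6}$, $\Lambda_0$, $\Lambda_1$, $\gamma$ and $\Lambda$;
\item $\tau$, and then $\xi$;
\item the fraction of the rank that is used, and then $c_\star$ and $C_\star$.
\end{enumerate}
In expressions such as $C\epsilon$, the constant $C$ does not depend on $\epsilon$. Setting~\ref{setting} lets us assume that $W$ is large.

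We expose the frozen factors in order of depth. An event holds \emph{typically} if, given the earlier factors, it fails with probability at most $e^{-c\sqrt W}$. We use polynomially many such events. The other events used fail with total probability $O(W^{-2})$. Together they give the probability $1-1/W$.

We use Gordon's bound \citep[Corollary 5.35]{vershynin}: for $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$. We also use the following fact.
\begin{equation}\label{eq:smin}
\begin{gathered}
\text{A fixed square matrix of size at most $W$, plus i.i.d.\ $\mathcal N(0,1/W)$ entries,}\\
\text{has an inverse of norm at most $W/\mu$, except with probability $W^{3/2}\mu$.}
\end{gathered}
\end{equation}
Indeed, each row is within $\mu$ of the span of the others with probability at most $\sqrt W\mu$. The reciprocals of these distances are the norms of the columns of the inverse.

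\section{Proof of Lemma~\ref{lem:emulate}}

Each block consists of $O(1)$ sub-blocks of $5h$ layers. A sub-block may be lengthened to at most $10h$ layers. We argue with $\beta_t=0$, and all pre-activations will have modulus at least $\tau^3$. Perturbations of size $\xi$ move the pre-activations of the block by at most $C^{O(h)}\xi$. This is below $\tau^4$ for suitable $\xi$, which gives the last assertion of the lemma.

\subsection{Frozen Input Factor}\label{app:in}

\paragraph{Step 1 - Checkpoints}
Split the neurons into halves $H_1,H_2$. Typically the two corresponding submatrices $A_{t,H_1}$ and $A_{t,H_2}$ have singular values in $[1/2,1]$. Let $V_t$ vanish on $H_2$. On $H_1$, its first column has entries $\sigma((A_t)_{1i})+W^{-1/2}$, and its $j$th column is $A_{t,H_1}^\dagger e_j$ for $j\ge2$.

Then $A_tV_t$ differs from $\Id$ only in its first column, which is bounded. Its $(1,1)$ entry has mean about $1/4$ and is typically at least $1/5$. So $V_t$ and $R_t=(A_tV_t)^{-1}A_t$ form a checkpoint.

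For any bounded $U\in\R^{W\times r}$, the update $(U-P_tV_t)R_t$ is bounded and has the form $B_tA_t$. At a state $x=V_tu+x^\perp$ with $R_tx^\perp=0$, it gives the pre-activation
\begin{equation}\label{eq:U}
Uu+P_tx^\perp.
\end{equation}

\paragraph{Step 2 - Linear Maps}
A \emph{plain layer} with bounded matrix $M=1\oplus M'$ uses $U=V_{t+1}M-W^{-1/2}\mathbf 1_{H_2}e_1^\top$. If $|Mu-e_1|+|x^\perp|\le c/\sqrt W$, exactly the neurons of $H_1$ are active. The layer then acts linearly, with
\[
|u_{\rm new}-Mu|+|x^\perp_{\rm new}|\le C\epsilon|x^\perp|.
\]
Take $C\epsilon\le2^{-5}$. Unless stated otherwise, layers are plain with $M=\Id$. Then $h$ layers shrink $x^\perp$ by a factor $\tau^5$. A run of such layers starting at time $t$ sends $x$ to a state with $u=\tilde Rx$, where
\[
\tilde RV_t=\Id,\qquad\|\tilde R-R_t\|\le C\epsilon.
\]

For \Lin, let $b=\lceil\log_2\|M\|\rceil$. Use one layer with $1\oplus2^{-b}M'$ and $b$ layers with $1\oplus2\Id$. Since $|x^\perp|\le\tau^3$, the register error is $O(\|M\|\tau^2)$. This also gives error $O^*(\tau)$ when $\|M\|=O^*(1/\tau)$, provided $|Mv|=O^*(1)$.

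\paragraph{Step 3 - Nonlinear Instructions}
Take a plain layer whose matrix $M$ erases the registers to be overwritten or cleared. For $i$ in a set $I\subset H_2$, replace row $i$ of $U$ by $\tau\lambda_i^\top$, where $\lambda_i\perp e_1$ and $|\lambda_i|=O^*(1)$. Neuron $i$ has pre-activation $\tau^2\langle\lambda_i,v\rangle+O(\tau^3)$. At the end of the sub-block the registers are
\begin{equation}\label{eq:write}
Mv+\tau\sum_{i\in I}\tilde Re_i\,\sigma(\langle\lambda_i,v\rangle)+O(\tau^2).
\end{equation}
The second term disturbs the other registers by $O^*(\tau)$.

For \Relu, the submatrix $\tilde R_{J,H_2}$ has smallest singular value at least $c$. Choose $k$ of its columns $I$ so that $Q=\tilde R_{J,I}$ has maximal $|\det Q|$. By Cramer's rule the entries of $Q^{-1}\tilde R_{J,H_2}$ lie in $[-1,1]$, so $\|Q^{-1}\|\le CW$. Let the $\lambda_i$ be the basis vectors indexed by $J$. A second sub-block applies $\tau^{-1}Q^{-1}$ to $J$.

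For \Read, let $o$ be the output register. Given $A_{t,H_1}$, row $o$ of $R_t$ has i.i.d.\ centered Gaussian entries on $H_2$, of variance at least $1/W$. Typically $W/20$ of them exceed $W^{-1/2}$, and as many are below $-W^{-1/2}$. For small $\epsilon$, row $o$ of $\tilde R$ therefore has $W/40\ge m$ entries of each sign on $H_2$ with modulus at least $1/(2\sqrt W)$.

Divide each linear form by the modulus of its entry, and multiply register $o$ by $1/\tau$ afterwards. By~\eqref{eq:write} we can then compute
\[
\sum_{a=1}^m\Big[\sigma\big(4(i-a)+2+\langle\theta_a-\theta_{a-1},w\rangle\big)-\sigma\big(4(i-a)+2\big)\Big],
\]
where $\theta_a$ is row $a$ of the table. At an address all arguments have modulus at least $1$, their signs depend only on $i$, and the sum telescopes to $\theta_{ij}$. Its Lipschitz constant in the address registers is at most a fixed power of $W$. This proves (i)--(iii).

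\subsection{Frozen Output Factor}\label{app:out}

Number the layers of a sub-block from $0$, and let $(V,R)$ be its initial checkpoint. We call $u_t=A_tx_t$ the \emph{control}, so that $x_{t+1}=\sigma(B_tu_t+P_tx_t)$. Typically $\|B_t\|\le3$.

\paragraph{Step 1 - Reference Trajectories}
There are three kinds of sub-block. Each has reference trajectories that start at $\bar x_0=Ve_1$ and follow prescribed controls.
\begin{itemize}
\item A \emph{linear} sub-block has $\bar u_t=e_1$.
\item A \emph{table} sub-block has $\bar u_t(z)=e_1+a_tze_3$ for $z\in\{0,1/m,\dots,1\}$. Here $a_t$ doubles from $\tau$ up to a small constant power of two $\delta$, halves back to $\tau$, and is zero afterwards.
\item A \emph{gate} sub-block has $\bar u_0=e_1+u'$ and $\bar u_t=e_1$ afterwards. Here $u'\perp e_1$ is bounded and makes the pre-activations of a set $I$ of $k$ neurons vanish at layer $0$.
\end{itemize}

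To find $I$ and $u'$, fix $\lfloor W/k\rfloor$ disjoint groups of $k$ neurons. At least half have $|(P_0\bar x_0)_I|\le2\sqrt{k/W}$. Consider the rows of $B_0$ in one such group. With probability at least $1-e^{-k}$, their first column has norm at most $C\sqrt{k/W}$, and their other $r-1\ge100k$ columns have smallest singular value at least $\sqrt{k/W}$. The minimum-norm solution $u'$ is then bounded. The groups are independent, so typically one succeeds.

All reference states have norm at most $C$. Let $\cS_t$ be the set of neurons that are gates or whose sign varies with $z$. Let $\cY_t$ be the set of neurons that are positive on all reference trajectories. We claim that
\begin{equation}\label{eq:ref}
\text{all non-gate reference pre-activations have modulus}\ge\mu,\qquad \sum_t|\cS_t|\le \frac W{20},\qquad|\cY_t|\ge \frac W4.
\end{equation}

For the first claim, condition on the earlier factors and on all columns of $B_t$ but the first. The pre-activations are then independent Gaussians of variance $1/W$. At a gate layer, argue for each group separately and condition also on its rows. A union bound over layers, neurons, and values of $z$ or groups gives failure probability $O(W^{7/2}\mu)$.

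For the second claim only tables need an argument. Extend the reference trajectories to $z\in[0,1]$. The Lipschitz constants $\lambda_t$ of the pre-activation vectors satisfy $\lambda_t\le3a_t+\epsilon\lambda_{t-1}$, so $\sum_t\lambda_t\le C\delta$. By Minkowski's inequality the total variations $o_i$ of the coordinates satisfy $\sum_io_i^2\le\lambda_t^2$. They do not depend on the first column of $B_t$. Given the rest, the neurons change sign independently, with probabilities at most $\sqrt Wo_i$. These sum to at most $W\lambda_t$, so typically $|\cS_t|\le2W\lambda_t+\sqrt W$. Now take $\delta$ small.

For the third claim, at $z=0$ typically $0.4W$ coordinates of $B_t\bar u_t$ exceed $0.1/\sqrt W$. At a gate layer we again condition on each group in turn. Only $C\epsilon^2W$ coordinates of $P_t\bar x_t$ are that large in modulus. Removing these and $\cS_t$ leaves at least $W/4$.

\paragraph{Step 2 - Reading Back the Control}
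Let $D_t$ be the coordinate projection onto $\cY_t$, and define
\[
E_0=\ran V,\qquad E_{t+1}=D_t(\ran B_t+P_tE_t)+\R^{\cS_t}.
\]
The space $E_t$ is determined before $B_t$ is drawn. Its dimension is at most $O(r\log W)+W/20\le W/8$.

For each $\cY\subset[W]$ with $|\cY|\ge W/4$, let $\Pi_\cY$ project orthogonally onto the vectors supported on $\cY$ and orthogonal to $P_tE_t$. Its rank is at least $W/8$. For a fixed unit vector $u$, the probability that $|\Pi_\cY B_tu|\le2c_0$ is at most $(Cc_0)^{W/8}$. Take a union bound over all $\cY$ and over a $(c_0/3)$-net of size $(9/c_0)^r\le2^W$. For small $c_0$, typically every $\Pi_\cY B_t$ has smallest singular value at least $c_0$.

In particular $R_{t+1}=(\Pi_{\cY_t}B_t)^\dagger$ has norm at most $1/c_0$. It satisfies $R_{t+1}D_tB_t=\Id$ and annihilates both $D_tP_tE_t$ and $\R^{\cS_t}$.

Call a trajectory \emph{regular} if the neurons outside $\cS_t$ have their reference signs. By~\eqref{eq:ref}, it is regular through layer $t$ if $x_0,u_0,\dots,u_t$ are within $\mu/10$ of those of one reference trajectory. Write $x_0=Vu+x^\perp$ with $u=Rx_0$, and put $\Psi_t=D_{t-1}P_{t-1}\cdots D_0P_0$. On a regular trajectory, induction gives $x_t\in E_t+\Psi_tx^\perp$. Hence
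\begin{equation}\label{eq:read}
R_{t+1}x_{t+1}=u_t+R_{t+1}\Psi_{t+1}x^\perp,\qquad\|\Psi_t\|\le\epsilon^t.
\end{equation}

We use $A_t=M_tR_t+F_t$ with $R_0=R$ and bounded $M_t,F_t$. Unless stated otherwise, $M_t=\Id$ and $F_t=0$. With $u_{-1}=e_1+\tau v$ we obtain
\begin{equation}\label{eq:control}
u_t=M_tu_{t-1}+F_tx_t+O(\epsilon^t\tau^3).
\end{equation}
In each case below, \eqref{eq:control} keeps the controls within $\mu/10$ of the reference. Regularity then follows by induction on $t$.

In the last $h$ layers $\cS_t$ is empty, and the control equals a constant $u$ up to $O(\epsilon^h)$. Run $V_{t+1}=D_t(B_t+P_tV_t)$ through these layers, starting from zero. Since $\ran V_t\subset E_t$, the final $V_t$ and $R_t$ form a checkpoint. The final state is $V_tu+O(\epsilon^h)$, and $\epsilon^h\le\tau^5$. This gives the bound on the residual. The checkpoint does not depend on the $M_t$ or $F_t$, so we may choose these after seeing the whole seed.

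\paragraph{Step 3 - Linear Maps and Gates}
For \Lin, use a linear sub-block with the matrices of Appendix~\ref{app:in}, Step 2.

In a gate sub-block take $M_0=\Id+u'e_1^\top$. Let $Q$ consist of the rows $I$ of $B_0M_0+P_0V$. Since $Qe_1=0$, the gates have pre-activations $\tau Qv+O(\tau^3)$. Let $M_1$ apply $M_0^{-1}$ and erase $J$, and let $F_1$ copy the gate outputs into $J$. The sub-block replaces $v_J$ by $\sigma(Qv)$.

By~\eqref{eq:smin} and a union bound over groups and layers, the columns $J$ of $Q$ satisfy $\|Q_J^{-1}\|\le W/\mu$. To obtain \Relu, precede the gate by the linear map $v_J\leftarrow Q_J^{-1}(v_J-Q_{J^c}v_{J^c})$.

\paragraph{Step 4 - Tables}
At the layer where $a_t=\delta$, neuron $i$ has reference pre-activation $B_{i1}+g_i(z)$, where
\[
g_i(z)=\delta zB_{i3}+(P_t\bar x_t(z))_i.
\]
The vector $P_t\bar x_t(z)$ has norm at most $C\epsilon$ and is $C\epsilon\delta$-Lipschitz in $z$. For small $\epsilon$, half of its coordinates have modulus at most $W^{-1/2}$ at $z=0$ and total variation $o_i\le\delta/(400\sqrt W)$. Fix such a neuron, and suppose $\sqrt WB_{i3}\in[1,2]$, which has constant probability.

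Put $g^*(j)=\max_{0\le a\le j}g_i(a/m)$. The neuron \emph{first fires at} $j\in[m]$ if $g^*(j-1)\le-B_{i1}<g^*(j)$. The increments of $g^*$ sum to at least $\delta B_{i3}-o_i$. Each is at most the positive part of the corresponding increment of $g_i$. So their sum over any fixed set of at least $m/100$ indices is at least
\[
\delta B_{i3}/100-2o_i\ge\delta/(200\sqrt W).
\]
Also $|g^*|\le2/\sqrt W$. Thus each of $W/2$ neurons independently first fires in that set with probability at least $c\delta$. There are at most $2^m$ sets, and $m$ is a small multiple of $\delta W$. Typically, therefore, at least $0.99m$ indices have a neuron that first fires there.

Choose one neuron for each such index. Form the matrix of their reference outputs, with one row per index. It is triangular, with diagonal entries at least $\mu$ and rows of norm at most $C$. As long as some row is within $\mu^{200}$ of the span of the other remaining rows, delete it. The volume spanned by the rows starts at $\mu^m$ or more and never exceeds $\mu^{-m}$. Each deletion multiplies it by at least $\mu^{-200}$. So at most $m/100$ rows are deleted.

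Let $Z$ index the remaining rows, so $|Z|\ge0.98m$. Their dual vectors $\varphi_i$ have norm at most $\mu^{-200}$ and satisfy
\[
\langle\varphi_i,\bar x_{t+1}(j/m)\rangle=\mathbf 1\{i=j\}\qquad(i\in Z,\ j\in Z\cup\{0\}).
\]
The case $j=0$ holds because all chosen neurons are inactive there.

To carry out \Read, first put $i/m$ in register $3$ and erase $J$. In the table sub-block, let $M_t$ double and then halve coordinate $3$, following $a_t$. Just after the peak, let $F_{t+1}=\tau\sum_{a\in Z}\theta_a\varphi_a^\top$ write into $J$. This matrix has norm at most $1$.

By~\eqref{eq:control}, the trajectory stays within $Cs+O^*(\tau)$ of the reference with $z=i/m$. So $J$ receives row $\theta_i$, up to $O^*(\tau)$ plus $s$ times a fixed power of $W$. Finally, \Lin\ and \Relu\ compute
\[
\sum_{a=1}^k\sigma(\theta_{ia}+4w_a-2)-2=\theta_{ij}
\]
and erase the scratch space. The arguments have modulus at least $1$, with signs determined by $j$. Taking $\Lambda_0$ large enough proves (i)--(iii).\qed

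\section{Proof of Lemma~\ref{lem:load}}

For each $g$ in a ball of constant radius about $0\in\R^d$ we construct keys $\kappa(x,g)$. For fixed $x$, the key will be an increasing function of $\langle g,x\rangle$ with slope at least $W^{-C}$. We then choose $g$.

\paragraph{Step 1 - Frozen Input Factor}
On the row space of $A_1$ the first update can be any linear map. The bias is also linear on $\cX$, being $\beta_1\langle x_\circ,x\rangle$. So a bounded update cancels $P_1x+\beta_1$ and produces exactly
\[
x_2=V_2\big(e_1+\tau e_2+\tau\langle g,x\rangle e_3\big).
\]
Continue with plain layers, subtracting $\beta_te_1^\top$ from $U$ in~\eqref{eq:U}, until $\epsilon^t\le\xi/2$. Here $\kappa=\langle g,x\rangle$ and $a(x)=1$.

\paragraph{Step 2 - Frozen Output Factor: Contraction}
Append to $x_t$ the coordinate $\epsilon^{t-1}$. Then $P_tx_t+\beta_t$ is a linear function $\hat P_t$ of the extended state, with $\|\hat P_t\|\le2\epsilon$. The dynamics becomes positively homogeneous.

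Let $G$ consist of the first two columns of $B_t$. Let $D$ project onto the positive coordinates of $Ge_1$, and put $R^\circ=(DG)^\dagger$. Typically $G^\top DG$ is close to $\Id/2$, so $\|R^\circ\|\le2$.

For a small constant $\alpha$, the map $\pi\mapsto R^\circ(\sigma(\pi)-D\pi)$ is typically $10^{-3}$-Lipschitz on the ball $|\pi-Ge_1|\le\alpha$. To see this, note that typically at most $\alpha^{2/3}W$ coordinates of $Ge_1$ have modulus below $\alpha^{2/3}/\sqrt W$. So $\pi$ and $Ge_1$ differ in sign on at most $2\alpha^{2/3}W$ coordinates. By Gordon's bound and a union bound, any set of that many rows of $G$ has norm at most $C\alpha^{1/3}\sqrt{\log(1/\alpha)}$. Up to a constant, this bounds the Jacobian.

Use the control $(\langle x_\circ,x\rangle,\langle g,x\rangle)$ in the first layer, with $|g|\le\alpha/12$. Obtain each later control by applying $\operatorname{diag}(1,1/2)R^\circ$ to the new state. Divide the control and the extended state by the first control coordinate, and call the results $(1,s)$ and $y$.

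On the region $|s|\le\alpha/6$, $|y|\le5$, the pre-activation $\pi=G(1,s)^\top+\hat P_ty$ lies in the ball above. So $R^\circ\sigma(\pi)=(1,s)+\mathcal E(s,y)$, where $\mathcal E(0,0)=0$ and $|\Delta\mathcal E|\le0.003|\Delta s|+5\epsilon|\Delta y|$. Here $\Delta$ denotes a difference between two trajectories. The next values are
\[
s'=\frac{s+\mathcal E_2}{2(1+\mathcal E_1)},\qquad y'=\frac{(\sigma(\pi),\ \epsilon y_{\rm last})}{1+\mathcal E_1}.
\]
For small $\epsilon$ the region is invariant, $|\mathcal E|\le10^{-3}$, and
\[
|\Delta s'-\tfrac12\Delta s|\le0.01|\Delta s|+C\epsilon|\Delta y|,\qquad|\Delta y'|\le C|\Delta s|+C\epsilon|\Delta y|.
\]

This has two consequences. First, $\max\{|\Delta s|,\sqrt\epsilon|\Delta y|\}$ contracts by a factor $0.6$. Second, the cone $\sqrt\epsilon|\Delta y|\le\Delta s$ is preserved, and $\Delta s'\ge0.4\Delta s$ on it.

Run $h_0=O(\log W)$ layers, where $h_0$ is the least integer with $0.6^{h_0}\le\mu^2$. Every input is then within $O(\mu^2)$ of the point $(\bar s,\bar y)$ reached from $(0,0)$. This point does not depend on the data.

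\paragraph{Step 3 - Frozen Output Factor: The First Checkpoint}
Continue with a linear sub-block as in Appendix~\ref{app:out}. Its reference trajectory starts at $\bar y$, whose appended coordinate is zero. Take $E_0=\R\bar y$ and the first control $(1,s-\bar s,0,\dots,0)$.

All trajectories are regular. Identity~\eqref{eq:read} holds with $x^\perp=y-\bar y$, where $\Psi_t$ now acts on the extended state and has norm at most $(3\epsilon)^t$. After $h$ layers the control is
\[
u=(1,s-\bar s,0,\dots,0)+\mathcal L(y-\bar y),
\]
for a fixed linear map $\mathcal L$ with $\|\mathcal L\|\le C\epsilon$. Define $\kappa(x,g)=u_2/u_1$.

For fixed $x$, increasing $\langle g,x\rangle$ gives an initial difference in the cone. On the cone $\Delta\kappa\ge\Delta s/2$. So the slope of $\kappa$ in $\langle g,x\rangle$ is at least $0.4^{h_0}/2$.

Now apply $u\mapsto(u_1,\tau u_1,\tau u_2,0,\dots,0)$ and continue for at least $2h$ layers. Let $a(x)$ be $u_1$ times the product of the earlier normalizing factors, so $2^{-h_0}\le a(x)\le2^{h_0}$. After division by $a(x)$, the state at the resulting checkpoint is $V(e_1+\tau e_2+\tau\kappa e_3)+O((3\epsilon)^h)$, and $(3\epsilon)^h\le\tau^5$. Making this last run $O(\log W)$ layers longer gives the bound on the biases.

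\paragraph{Step 4 - Separating the Keys}
Let $x\ne x'$ lie in $\cX$. For every real $\lambda$ we have $|1-\lambda|=|\langle x_\circ,x-\lambda x'\rangle|\le|x-\lambda x'|$. Hence $\dist(x,\R x')\ge|x-x'|/3$.

Move $g$ along the component of $x$ orthogonal to $x'$. This leaves $\kappa(x',g)$ unchanged and increases $\kappa(x,g)$ at rate at least $W^{-C}$. By Fubini's theorem, the set of $g$ with $|\kappa(x,g)-\kappa(x',g)|<1/\Lambda_1$ has relative volume at most $C\sqrt d\,W^C/\Lambda_1$. A union bound over at most $W^8$ pairs gives a suitable $g$, once $\Lambda_1$ is a large enough power of $W$.\qed

\section{Proof of Lemma~\ref{lem:bits}}

Start from $\theta^{(0)}=(1/2,\dots,1/2)$. For $l\ge1$ set
\[
\theta^{(l)}_c=\theta_c^{(l-1)}+16^{-l}\big(a_c^{(l)}+b_c^{(l)}\big).
\]
The $b_c^{(l)}\in\{0,1\}$ are independent fair bits. If some $x$ has $(c(x),l(x))=(c,l)$, choose $a^{(l)}_c\in[-1/2,1/2]$ so that $\Phi^x_l(\theta^{(l-1)})+a_c^{(l)}\in y^x+\Z$. Otherwise put $a_c^{(l)}=0$.

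The limit $\theta$ satisfies $|\theta-\theta^{(l)}|_\infty\le0.1\cdot16^{-l}$ for all $l\ge0$. For the element $x$ at $(c,l)$,
\[
\big|\Phi^x_l(\theta)-\Phi^x_l(\theta^{(l-1)})-a_c^{(l)}-b_c^{(l)}\big|\le0.1+1.6\cdot10^{-3}.
\]
Since $b_c^{(l)}$ is an integer, the first conclusion holds for every choice of the bits.

Fix $x$ and $t<l(x)$. Put $F=16^{-t}\Phi_t^x$ and $\Gamma=16^{-t-1}\Z$. The second conclusion fails exactly when $\dist(F(\theta),\Gamma)<4\gamma16^{-t-1}$. In that case
\begin{equation}\label{eq:near}
\dist(F(\theta^{(l)}),\Gamma)\le0.21\cdot16^{-l}\qquad\text{whenever }1\le l-t-1\le\log_{16}\frac1{40\gamma}.
\end{equation}
Flipping $b^{(l)}_{c(x)}$ changes $F(\theta^{(l)})$ by between $0.999\cdot16^{-l}$ and $1.001\cdot16^{-l}$. The spacing of $\Gamma$ is at least $16\cdot16^{-l}$. So, given the earlier bits and the other bits at level $l$, at most one value of this bit satisfies~\eqref{eq:near}.

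The failure probability is therefore at most $2(40\gamma)^{1/4}$. A union bound over $(x,t)$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:capacity}}

We treat $\Fo$ and $\Fi$ together, and $\Fb$ at the end. Let $S$ and $L$ be powers of two that are small constant multiples of $T/\log W$ and $\min\{p,T/\log W\}$, with $L\le p/8$. Put $n_0=SmkL$, and choose $c_\star$ so that $n_\star\le n_0/400$.

Load the separated set by Lemma~\ref{lem:load}. By homogeneity we may divide the trajectory of each input $x$ by $a(x)$.

A \emph{routine} is a sequence of $O(1)$ instructions that ends by erasing its temporary registers. Let $\gamma\le W^{-24}$ be a small negative power of $W$. Routines can compare numbers and multiply by a bit $b$, because
\begin{align*}
\chi(z):=\frac{\sigma(z+\gamma)-\sigma(z-\gamma)}{2\gamma}&=\mathbf 1\{z>0\}&&\text{if }|z|\ge2\gamma,\\
\sigma\big(z+\lambda(2b-1)\big)-\sigma\big(\lambda(2b-1)\big)&=bz&&\text{if }\lambda\ge|z|+1.
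\end{align*}
Unused gates receive the constant $1$. Take $\Lambda\ge2/\gamma$ large enough to bound, with room to spare, all coefficients and register values below.

\paragraph{Step 1 - Hashing}
Let $\zeta(x)=\lambda\kappa(x)+\lambda'$, with $\lambda$ uniform on $[0,\Lambda_1]$ and $\lambda'$ independent and uniform on $[0,1]$. The first $\log_2n_0$ binary digits of $\fr\zeta(x)$ define a location
\[
(s,i,j,l)\in[S]\times[m]\times[k]\times[L].
\]
It specifies a table, a row, a column and a level.

To compute it, take the least $b$ with $2^b\ge\Lambda_1+2$ and start from $y=(\zeta+2^b)/2^{b+1}$. Apply the routine $y\leftarrow2y-\chi(y-1/2)$ a total of $b+1+\log_2n_0$ times, accumulating the digits linearly in four registers.

Call $x$ \emph{good} if none of the following occurs.
\begin{itemize}
\item Another input has the same location. For each pair, $\lambda(\kappa(x)-\kappa(x'))$ has density at most $2$ modulo $1$. So this has probability at most $4n/n_0\le0.01$.
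\item Row $i$ is not valid in table $s$. The location is uniform, so this has probability at most $0.02$.
\item Some comparison has $|y-1/2|<3\gamma$. Then $n_0\zeta$ is within $3\gamma2^{b+1}n_0$ of an integer. For small $\gamma$ this has probability at most $0.01$.
\end{itemize}
Fix $\lambda,\lambda'$ for which at least $0.95n$ inputs are good. We shatter the good inputs.

Each routine doubles the error in $y$ and adds $O^*(\tau)$. There are $O(\log W)$ routines, with a constant independent of $h$. So for good inputs all instructions are admissible, and the location is computed up to $O^*(\tau)$.

\paragraph{Step 2 - The Rest of the Program}
One routine forms $w=e_j$, using $w_a=\chi(j-a+\frac12)-\chi(j-a-\frac12)$, and sets $y=0$. For $s'=1,\dots,S$, a routine reads table $s'$ at row $i\,\mathbf 1\{s=s'\}$ and column $j$, and adds the result to $y$. The location registers are only read, so their errors add up and are not amplified. The outcome is
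\[
y_0=\theta_c+O^*(\tau),\qquad c=(s,i,j).
\]

Next, for $t=1,\dots,L$, a routine computes $y''=y\,\mathbf 1\{t\le l\}$ and sets
\begin{equation}\label{eq:shift}
y\leftarrow y+15y''-\sum_{a=1}^{15}\chi(16y''-a).
\end{equation}
For $t>l$ this leaves $y$ unchanged. For $t\le l$ it gives $\fr(16y)$, provided that $y$ is \emph{safe}, meaning $y\in(0,1)$ and $\dist(16y,\Z)\ge3\gamma$.

The program uses $O(\log^2W+(S+L)\log W)\le T/2$ layers. Fill the remaining hidden layers with identity instructions. Let $(V,R)$ be the last checkpoint and $e_y$ the basis vector of register $y$. In the output layer use the update $\big((e_y-e_2/2)^\top-P_{T+1}V\big)R$, which is available in both variants. The normalized output is
\begin{equation}\label{eq:output}
\tau\big(y-\tfrac12+O^*(\tau)\big).
\end{equation}

\paragraph{Step 3 - Preparing for Finite Precision}
All normalized trainable entries are bounded by a power of $W$. For the first and last layers this follows from~\eqref{eq:smin}, applied to a square submatrix of the frozen factor. In the original units they are therefore at most $2^p$ in modulus.

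Round now all trainable entries outside the layers that contain tables. Since $p\ge C_\star\log(KW)$, the effect on the initial segment and the output layer is below $\tau^4$. In the other layers it is a perturbation of the pre-activation of norm at most $\xi/2$.

To each trainable entry in a table layer add $\xi W^{-3}(\vartheta-1/2)$, with a separate auxiliary parameter $\vartheta\in[0,1]$. Lemma~\ref{lem:emulate} covers this perturbation as well. Let $\Theta$ be the unit cube of all table entries and auxiliary parameters, with the maximum norm.

\paragraph{Step 4 - The Errors Are Lipschitz}
Fix a good input, with cell $c$ and level $l$. Let $y_t$ be the actual value of $y$ after $t$ routines~\eqref{eq:shift}. Let $z_t$ collect the other registers and the residual, and let $z^\star$ be their ideal value.

By Lemma~\ref{lem:emulate}(ii), the activation pattern up to the computation of $y_0$ is constant on $\Theta$. By (iii), the functions $y_0-\theta_c$ and $z_0-z^\star$ are affine in each parameter separately. They are $O^*(\tau)$ throughout the cube, so their partial derivatives are $O^*(\tau)$. As there are polynomially many parameters, both functions are $O^*(\tau)$-Lipschitz.

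For $t\le l$ let $\Theta_t\subset\Theta$ be the set where $y_0,\dots,y_{t-1}$ are safe. On $\Theta_{t+1}$ put $\nu_t=y_{t+1}-\fr(16y_t)$. There are $\eta=O^*(\tau)$ and $\Lambda_2=O^*(1)$ such that $|\nu_t|\le\eta$ and $|z_{t+1}-z^\star|\le\eta$. Moreover, for two parameter vectors whose values $y_t$ lie in the same safe interval,
\begin{equation}\label{eq:local}
|\Delta\nu_t|\le\eta|\Delta y_t|+\Lambda_2|\Delta z_t|,\qquad|\Delta z_{t+1}|\le\eta|\Delta y_t|+2|\Delta z_t|.
\end{equation}

To verify~\eqref{eq:local}, consider the product of that interval with a ball of radius $1/\Lambda_2$ about $z^\star$. There the ideal routine is affine. It has slope $16$ in $y$ and acts on $z$ by a coordinate projection. The emulating blocks have a fixed activation pattern there, so the emulation error is also affine. It is bounded by $O^*(\tau)$ on this set, hence is $O^*(\tau)$-Lipschitz. Enlarge $\eta$ so that it also bounds the Lipschitz constants of $y_0-\theta_c$ and $z_0$.

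Define $\phi_0=y_0$ and $\phi_{t+1}=16\phi_t+\nu_t$. Then $\phi_t-y_t\in\Z$, and
\[
\phi_t=16^t(\theta_c+\psi_t),\qquad\psi_t=(y_0-\theta_c)+\sum_{a<t}16^{-a-1}\nu_a.
\]
We claim that $\psi_t$ is $10^{-3}$-Lipschitz on $\Theta_t$. Take two parameter vectors at distance $D$. We prove the claim by induction, together with
\[
|\Delta z_t|\le(4\eta/\gamma)16^tD,\qquad|\Delta\nu_t|\le C\Lambda_2(\eta/\gamma)16^tD.
\]
The claim at time $t$ gives $|\Delta\phi_t|\le2\cdot16^tD$. There are two cases.
\begin{itemize}
\item If $2\cdot16^{t+1}D<\gamma$, then by safety the two values of $16\phi_t$ have the same integer part. So the two values of $y_t$ lie in the same interval, and $\Delta y_t=\Delta\phi_t$. The bounds on $\Delta\nu_t$ and $\Delta z_{t+1}$ follow from~\eqref{eq:local}.
\item Otherwise, both differences are at most $2\eta\le(4\eta/\gamma)16^{t+1}D$.
\end{itemize}
In either case $\psi_{t+1}$ has Lipschitz constant at most $\eta+CL\Lambda_2\eta/\gamma=O^*(\tau)\le10^{-3}$. This closes the induction.

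\paragraph{Step 5 - Putting It Together}
Extend each $\psi_t$ to the whole parameter space by McShane's formula
\[
\psi_t(\theta)=\inf_{\theta'\in\Theta_t}\big[\psi_t(\theta')+10^{-3}|\theta-\theta'|_\infty\big],
\]
or by zero if $\Theta_t$ is empty. The Lipschitz bound is preserved. Put $\Phi_t=16^t(\theta_c+\psi_t)$.

Given labels on the good inputs, use the target $3/4$ for $+1$ and $1/4$ for $-1$. Set all auxiliary parameters to $1/2$. Since $Ln\le W^5$ and $\gamma\le W^{-24}$, Lemma~\ref{lem:bits} supplies the table entries.

Now round the table layers. This moves the auxiliary parameters by at most $2^{-p}W^3/\xi$. Since $16^L\le2^{p/2}$, it changes $\Phi_l$, and $16\Phi_t$ for $t<l$, by at most $\gamma$.

The final parameter vector lies in every $\Theta_t$ with $t\le l$, by induction. Indeed, on $\Theta_t$ we have $y_t\in(0,1)$ and $y_t\equiv\Phi_t\pmod1$. For $t<l$ the value $y_t$ is therefore safe. It follows that $y_l$ is within $1/8$ of its target.

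By~\eqref{eq:output}, $f(x)$ has the required sign, and $|f(x)|\ge(K/\epsilon)^{T+1}a(x)\tau/10$. This is at least $1$ because $T\ge C_\star\log^2W$. In the original units the updates have norm at most $CK/\epsilon\le\rho K$.

For $\Fb$, fix a good seed for $\Fo$ and treat its factors as trained. Round them in Step 3 with the other entries. The rest of the argument is unchanged.\qed

\section{Proofs of the Statistical Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Each update is a product of two thin matrices of norms at most $1$ and $\rho K$. Over all layers, these range over operator-norm balls of total dimension at most $2rW(T+1)$. Changing every update by $\lambda$ in operator norm changes $f$ by at most $(C\rho K)^{T+1}\lambda$. By the volume bound, the covering numbers of the loss class in the uniform norm satisfy
\[
\log\mathcal N(\lambda)\le CrWT\big(T\log(\rho K)+\log(1/\lambda)\big),\qquad0<\lambda\le1.
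\]
For finite $p$, counting weights also gives $\log\mathcal N(\lambda)\le CrWTp$. Symmetrization and Dudley's inequality give $\E\,\mathbf G\le CN^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(\lambda)}\,d\lambda$. One sample changes $\mathbf G$ by at most $1/N$, so McDiarmid's inequality gives the tail bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We use Assouad's method. Let $X$ be uniform on a shattered set of $n\ge0.95n_\star$ points, and put $a=\frac14\min\{1,\sqrt{n/N}\}$. For independent fair signs $s_x$, let $\mathbb P(Y=1\mid X=x)=(1+as_x)/2$. The class contains a Bayes rule, so the excess risk of $\hat f$ is
\[
\frac a{2n}\sum_x\big(1-s_x\clip\hat f(x)\big).
\]
Flipping one sign changes the law of the sample by at most $3Na^2/n$ in Kullback--Leibler divergence. By Pinsker's inequality the total variation distance is at most $1/2$, so $\E[s_x\clip\hat f(x)]\le1/2$. The excess risk, averaged over the signs, is at least $a/4$.

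(b) Every $f$ has risk $1/2$. Let $Z_x$ be the sum of the labels observed at $x$. Match the signs of $Z_x$ on the shattered subset $\cX'$, which does not depend on the sample. Then
\[
\mathbf G\ge\frac1{2N}\Big(\sum_{x\in\cX'}|Z_x|-\sum_{x\notin\cX'}|Z_x|\Big).
\]
With $\lambda=N/n_\star$ we have $\E Z_x^2=\lambda$ and $\E Z_x^4\le\lambda+3\lambda^2$. H\"older's inequality gives $\E|Z_x|\ge\frac12\min\{\lambda,\sqrt\lambda\}$. The $Z_x$ are identically distributed, so $\E\,\mathbf G\ge\frac15\min\{1,\sqrt{n_\star/N}\}$. McDiarmid's inequality gives the stated probability.

(c) Two inputs are within $W^{-10}$ of each other with probability at most $2W^{-9}$. There are at most $W^8/2$ pairs, so the sample is separated with probability at least $1-1/W$. Theorem~\ref{thm:capacity} then gives an $f\in\cF$ with $\cR^N(f)\le0.05$, whereas $\cR(f)=1/2$.
\end{proof}

\end{document}
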